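# The Covering Number of a General Mercer Kernel

Claude

*Autonomous unpublished manuscript*

We determine the covering number, in the uniform norm, of a ball of the reproducing kernel Hilbert space of a Hölder continuous Mercer kernel. The estimates apply at all polynomial rates and are sharp up to a power of $\ln\ln$ in the radius. The answer is given by the best factorization of the embedding through one fixed diagonal operator. In probabilistic terms, Šidák's inequality is almost sharp for the small balls of every such Gaussian process. For convolution type kernels, with no assumption on the shape of the Fourier transform, the covering number is obtained by splitting the spectrum into pieces and adding their truncated Dudley integrals. In particular, we identify the power of the logarithm, which the eigenvalues do not determine.

*Key Words:* learning theory; covering number; Mercer kernel; convex hull; small ball probability.

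## 1. INTRODUCTION

Bounds on the sample error of a kernel machine depend on the **covering number** of its hypothesis space [6]. Let $X$ be a compact metric space, and let $K$ be a **Mercer kernel** on $X$, that is, a continuous, symmetric, positive semidefinite function. Let $\mathcal H_K$ be its reproducing kernel Hilbert space, $K_x:=K(x,\cdot)$, $B_R$ the ball of radius $R$, and $I_K:\mathcal H_K\to C(X)$ the inclusion. We describe the covering number through its inverse function

$$e_N:=\inf\{\eta>0:\ \ln\mathcal N(\overline{I_K(B_1)},\eta)\le N\}.$$

Our standing assumption is that, for $d_K(x,y):=\|K_x-K_y\|_K$ and some constant $A$,

$$\mathcal N(X,d_K,\varepsilon)\le (A/\varepsilon)^A,\qquad 0<\varepsilon\le1.\tag{1.1}$$

Every Hölder continuous kernel on a compact subset of $\mathbb R^n$ satisfies (1.1).

Williamson, Smola and Schölkopf [20] estimated covering numbers by factoring through a diagonal operator built from the eigenvalues $\lambda_N$ of the kernel. They needed uniformly bounded eigenfunctions. Zhou [21] showed that this can fail even for $C^\infty$ kernels. He proposed to work with the functions $K_x$ themselves, and with $\hat k$ when $K(x,y)=k(x-y)$. His estimates are upper bounds. Matching lower bounds have since been found for particular kernels, such as the Gaussian [10].

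Even with bounded eigenfunctions, the eigenvalues do not give the answer. For periodic Sobolev kernels $e_N\asymp\sqrt{\lambda_N}$. For their tensor powers $e_N\asymp\sqrt{\lambda_N\ln N}$, as Bilyk, Neumayer and Ullrich [2] recently proved in solving the small ball problem for the Brownian sheet.

The general theories trade $e_N$ for other global quantities, namely the entropy of the convex hull of $\{\pm K_x\}$ [1] or a Gaussian small ball probability [9, 11, 15]. Estimates in terms of the metric entropy of $(X,d_K)$ [3] are sharp only in the worst case.

In this paper we give estimates that are nearly sharp for each individual kernel. Let $\sigma_N$ be the infimum of those $\sigma$ for which there are a subspace $F\subset\mathcal H_K$ with $\dim F\le N$ and vectors $v_1,v_2,\ldots\in B_1$ such that

$$\|f\|_{C(X)}\le\sigma\,\sup_{i\ge1}\sqrt{\frac N{\ln(e+i/N)}}\;|\langle f,v_i\rangle_K|,\qquad\forall f\in F^\perp.\tag{1.2}$$

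Fix $1/2<r_0\le r_1$. We call $\varphi:[1,\infty)\to(0,\infty)$ **regular** if $\varphi(1)\ge1$, $t^{r_0}\varphi(t)$ is nonincreasing, and $t^{r_1}\varphi(t)$ is nondecreasing. Under (1.1) one always has $e_N=O(N^{-r})$ for some $r>1/2$, by [1, 3]. Throughout, $N\ge16$.

**THEOREM 1.** *Let $K$ be a Mercer kernel satisfying* (1.1), *and let $\varphi$ be regular.*

(a) *If $\sigma_N\le\varphi(N)$ for all $N$, then $e_N\le C\varphi(N)$ for all $N$.*

(b) *If $e_N\le\varphi(N)$ for all $N$, then $\sigma_N\le C\varphi(N)(\ln\ln N)^2$ for all $N$.*

*The constant $C$ depends only on $K$, $r_0$ and $r_1$.*

Part (a) is the classical method of Gluskin and Carl–Pajor [4, 7], in the probabilistic form of [9]. The new statement is (b). It says that this method is nearly optimal for every kernel. The analogue of (1.2) with $N=1$ and $F=0$ is Talagrand's convex hull characterization of bounded Gaussian processes [19], and (b) is a version of that theorem for small balls. Taking point evaluations for the $v_i$ gives (b) with the factor $\sqrt{\ln N}$, which is the whole gap between the two examples above. We know of no earlier general converse with a smaller factor.

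For convolution type kernels the answer can be expressed through the spectrum. Let $X=[0,1]^n$ and $K(x,y)=k(x-y)$, where $k(x)=\int e^{ix\cdot\xi}d\rho(\xi)$ and $\rho$ is a finite symmetric measure. When $\hat k$ is a function, $d\rho=(2\pi)^{-n}\hat k\,d\xi$. Set

$$a_j:=\rho\big(j+[-\tfrac12,\tfrac12]^n\big)\quad(j\in\mathbb Z^n),\qquad N^*:=N/\ln^2N.$$

A **piece** is a nonnegative, even, finitely supported sequence $h$ on $\mathbb Z^n$. It defines a pseudometric $d_h(x,y)^2:=\sum_jh_j^2|e^{ij\cdot x}-e^{ij\cdot y}|^2$ on the torus $\mathbb T^n$, and a truncated Dudley integral

$$J_N(h):=\int_0^{\|h\|_2}\sqrt{\ln\Big(e+\frac{\mathcal N(\mathbb T^n,d_h,\varepsilon)}{N^*}\Big)}\,d\varepsilon .$$

With the infimum taken over sequences of pieces, define

$$\delta_N:=\frac1{\sqrt N}\inf\Big\{\sum_lJ_N(h^l):\ \sqrt{a_j}\le\sum_lh^l_j\ \text{ for all but at most $N$ indices } j\Big\}.$$

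**THEOREM 2.** *Let $k$ be Hölder continuous, and let $\varphi$ be regular. If $\delta_N\le\varphi(N)$ for all $N$, then $e_N\le C\varphi(N)$. If $e_N\le\varphi(N)$ for all $N$, then $\delta_N\le C\varphi(N)(\ln\ln N)^{7/2}$.*

**COROLLARY 1.** *Let $r>1/2$ and $\gamma\in\mathbb R$. If one of the sequences $e_N$, $\sigma_N$ and (in the setting of Theorem 2) $\delta_N$ equals $N^{-r}(\ln N)^{\gamma+o(1)}$, then so do the others. In that case*

$$\ln\mathcal N(\overline{I_K(B_R)},\eta)=\Big(\frac R\eta\Big)^{1/r}\Big(\ln\frac R\eta\Big)^{\gamma/r+o(1)}\qquad(\eta\to0).$$

We do not know whether the powers of $\ln\ln N$ can be removed. The results give no sharp information for analytic kernels, where the rates are not polynomial.

The lower bound in [2] rests on a second moment estimate, which is too weak in general; see Example 1. We instead observe a noisy sum of independent copies of $K_x$ and draw new copies from the posterior law. Posterior resampling was used for a combinatorial problem in [14].

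We write $|\cdot|$ for a Hilbert norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm. For an operator $S$, $S\preceq\beta$ means $S\preceq\beta\,\mathrm{Id}$. The Euclidean unit ball is $B$, and $G$ is a standard Gaussian vector. The width $w(S):=\mathbb E\sup_{\theta\in S}\langle G,\theta\rangle$ does not increase under linear contractions. All our sequences are bounded, so we may assume that $N$ is large.

## 2. UPPER BOUNDS FOR THE COVERING NUMBER

In this section we prove Theorem 1(a) and reduce Theorem 1(b) to a statement about random vectors.

**LEMMA 2.1.** *If $\sigma_N\le\varphi(N)$ for all $N$, then $e_N\le C\varphi(N)$.*

*Proof.* Let $F$ and $v_i$ satisfy (1.2) with $\sigma=2\varphi(N)$. Let $G(\cdot)$ be the isonormal process on $\mathcal H_K$. For $f\in B_1\cap F^\perp$ consider the event

$$A_f:=\big\{|G(v_i)-\sqrt N\langle f,v_i\rangle|\le2\sqrt{\ln(e+i/N)}\ \text{ for all }i\big\}.$$

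Šidák's inequality [18] bounds the Gaussian measure of an intersection of symmetric slabs below by the product of their measures. It gives $\mathbb P(A_0)\ge\prod_i(1-(e+i/N)^{-2})\ge e^{-N}$. The Cameron–Martin formula and symmetry then give $\mathbb P(A_f)\ge e^{-3N/2}$. By (1.2), $A_f$ and $A_g$ are disjoint when $\|f-g\|_\infty>8\varphi(N)$. Hence $e^{2N}$ balls of radius $8\varphi(N)$ cover $B_1\cap F^\perp$.

Let $F_l$ be the sum of the subspaces belonging to $N=2^4,\ldots,2^l$. Then

$$B_1\subset(B_1\cap F_4)+\sum_{l=4}^{L-1}\big(B_1\cap(F_{l+1}\ominus F_l)\big)+(B_1\cap F_L^\perp).$$

The $l$th middle term has dimension at most $2^{l+1}$ and lies in $F_l^\perp$. Refining its cover by the volume estimate, we cover it by $\exp(C2^l(L-l))$ balls of radius $2^{l-L}\varphi(2^L)$. The first term needs at most $e^{CL}$ balls of radius $\varphi(2^L)$. Altogether, $\exp(C2^L)$ balls of radius $C\varphi(2^L)$ cover $B_1$. Regularity finishes the proof. ∎

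Put $\Psi(t):=e^{t^2}-1$. We call a bounded random vector $z$ **$M$-subgaussian** if $\mathbb E\Psi(\langle z,u\rangle)\le1/M$ whenever $|u|\le1$. For unit vectors $u_1,\ldots,u_p$, Jensen's inequality then gives

$$\mathbb E\max_{i\le p}\langle z,u_i\rangle^2\le\ln(1+p/M).\tag{2.1}$$

Define

$$\tau_N:=\frac1{\sqrt N}\inf_{\dim F\le N}\sup\big\{\mathbb E\|z\|_{C(X)}:\ z\in F^\perp\text{ is $N^*$-subgaussian}\big\}.$$

We may replace $X$ by a finite set. Take minimal nets $X_l$ of $(X,d_K)$ with radii $2^{-l}N^{-r_1-1}$, and put $T_N:=\{\pm K_x:x\in X_0\}$. By (1.1), $\#T_N\le e^s$ with $s:=\lceil C\ln N\rceil$. For $l\ge1$, join each point of $X_l$ to a nearest point of $X_{l-1}$. Normalize the corresponding difference of kernel functions, and give it the weight $l+\ln\#X_l$. This produces unit vectors $u_i$ and weights $\ell_i\ge1$ with $\sum e^{-\ell_i}\le1$ and

$$\|f\|_\infty\le\max_{\theta\in T_N}\langle f,\theta\rangle+CN^{-r_1}\sup_i\frac{|\langle f,u_i\rangle|}{\sqrt{\ell_i}}.\tag{2.2}$$

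**LEMMA 2.2.** *We have $\sigma_{2N}\le C\tau_N+CN^{-r_1}$.*

*Proof.* Let $t>\sqrt N\tau_N$ and choose a corresponding $F$. Let $T$ be the projection of $T_N/t$ onto $F^\perp$. We work in the span of $T$ and write $\|z\|_T:=\max_{\theta\in T}\langle z,\theta\rangle$.

We first use Pietsch's separation argument. Mixing a finitely valued $z$ with the zero vector shows that

$$\mathbb E\|z\|_T\le1+N^*\max_{|u|=1}\mathbb E\Psi(\langle z,u\rangle).$$

So the functions $u\mapsto\mathbb E[1+N^*\Psi(\langle z,u\rangle)-\|z\|_T]$ form a convex set containing no strictly negative function. By the Hahn–Banach theorem there is a measure $\pi$ of mass $N^*$ on the unit sphere such that

$$\|z\|_T\le1+\int\Psi(\langle z,u\rangle)\,d\pi(u)\qquad\text{for every vector }z.$$

Fix $\theta\in T$. The function $\langle z,\theta\rangle-\int\Psi(\langle z,u\rangle)d\pi$ is at most $1$. Hence $\theta$ lies in the span of the support of $\pi$, and the function attains its maximum at some $z$. Write $a=a(u):=\langle z,u\rangle$. Since $a\Psi'(a)-\Psi(a)\ge a^2e^{a^2}$, we obtain

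$$\theta=\int2ae^{a^2}u\,d\pi,\qquad\int a^2e^{a^2}d\pi\le1.\tag{2.3}$$

Let $F_1$ be spanned by the first $N$ eigenvectors of $\int uu^Td\pi$. The other eigenvalues are at most $\ln^{-2}N$. By the Schwarz inequality, the part of (2.3) over $\{|a|\le1\}$ is within $C/\ln N$ of $F_1$.

To treat the other part, take a Poisson process $(v_i,t_i)$ with intensity $s\,\pi\otimes dt$ on the sphere times $[0,\infty)$. Put $\ell_i:=2\ln(e+t_i)$, so that $\mathbb E\sum e^{-\ell_i}\le sN^*$. Set $c_i:=2a(v_i)/s$ if $|a(v_i)|>1$ and $t_i\le e^{a(v_i)^2}$, and $c_i:=0$ otherwise.

The mean of $\sum c_iv_i$ is the part of (2.3) over $\{|a|>1\}$, and its variance is at most $4/s$. Moreover $\mathbb E\sum|c_i|\sqrt{\ell_i}\le4$. So with probability at least $1/2$,

$$\operatorname{dist}\Big(\theta-\sum c_iv_i,\ F_1\Big)\le\frac C{\sqrt s},\qquad\sum|c_i|\sqrt{\ell_i}\le16.$$

Take $2s$ independent processes. With positive probability each $\theta\in T$ is served by one of them, and the total of $e^{-\ell_i}$ is at most $Cs^2N^*\le CN$. Add the $\#T$ normalized residuals, each with weight $s$, and the vectors in (2.2). We obtain

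$$\|f\|_\infty\le C(t+N^{-r_1})\sup_i\frac{|\langle f,v_i\rangle|}{\sqrt{\ell_i}}\quad(f\perp F+F_1),\qquad\sum e^{-\ell_i}\le CN.$$

After ordering the weights increasingly, $\ln(e+i/N)\le C\ell_i$. This proves the lemma. ∎

## 3. SMALL CONVEX HULLS AND SUBGAUSSIAN VECTORS

The main step of the paper is the following result. In this section all constants are absolute, and $s$ is any sufficiently large integer.

**PROPOSITION 1.** *Let $m\in\mathbb N$, and let $T\subset B\subset\mathbb R^d$ be symmetric with $\#T\le e^s$. Suppose that $\operatorname{conv}T$ is covered by $e^m$ translates of a set of width at most $1$. Then every $ms^{50}$-subgaussian vector $z$ satisfies*

$$\mathbb E\max_{x\in T}\langle z,x\rangle\le C\ln s.$$

Let $x\in T$ attain the maximum. Multiplying $(z,x)$ by an independent sign, we may assume that the law $\mu$ of $x$ is symmetric. Let $P$ project onto the eigenvectors of $\mathbb Exx^T$ with eigenvalues above $s^{-50}/m$. Its rank is at most $ms^{50}$, so $\mathbb E\langle z,Px\rangle\le(\mathbb E|Pz|^2)^{1/2}\le1$. The hypotheses on $T$ survive projection. It therefore suffices to bound $\mathbb E\langle z,x\rangle$ for a $T$-valued $x$ with symmetric law $\mu$ and

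$$\mathbb Exx^T\preceq s^{-50}/m.\tag{3.1}$$

Our plan is to reconstruct $x$, with mean square error $C/\lambda$, from samples that carry information at most $C\lambda$ about it. The reconstruction splits into almost orthogonal parts, which depend on disjoint groups of sample points.

We denote mutual information by $\mathcal I$. If $\xi_1,\ldots,\xi_p$ are independent, then

$$\sum_i\mathcal I(\xi_i;Y)\le\mathcal I(\xi_1,\ldots,\xi_p;Y).\tag{3.2}$$

A **posterior copy** of $\xi$ given $Y$ is a fresh draw $\xi'$ from the conditional law of $\xi$ given $Y$. Thus $(\xi',Y)$ has the same law as $(\xi,Y)$.

**LEMMA 3.1.** *Let $p\ge m$ and $\lambda\ge1$. Let $x_1,\ldots,x_p$ be independent with law $\mu$. Let the $g_i$ be either all equal to $1$ or independent standard normal variables. Put $Z:=\sum g_ix_i$ and $Y:=\lambda Z+G$, with $G$ independent. Then*

$$\mathbb E|Z-\mathbb E[Z|Y]|^2\le Cp/\lambda,\qquad\mathcal I(x_1,\ldots,x_p;Y)\le Cp\lambda.$$

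*In the normal case there is a matrix function $Q=Q(Y)$ with $0\preceq Q\preceq1$ and*

$$\mathbb E|x_1-Qx_1|^2\le C/\lambda,\qquad\mathbb E\operatorname{tr}Q\le Cp\lambda^2.\tag{3.3}$$

*Proof.* The set $\operatorname{conv}T\cap m^{-1/2}B$ is a union of $e^m$ sets of width at most $1$. By Gaussian concentration its width is at most $1+\sqrt2$. Put $D:=\{g:\max_{x\in T}\langle g,x\rangle\le6\}$. Markov's inequality and polarity show that $G\in D+6\sqrt mB$ with probability at least $1/2$. By concentration again,

$$G=G_1+G_2,\qquad G_1\in D,\qquad\mathbb E|G_2|^2\le Cm.$$

Let $\kappa$ be the nearest point map onto $2D$, and put $\psi:=Y-\kappa(Y)$. Since $\kappa$ is firmly nonexpansive,

$$|\kappa(Y)-\kappa(G)|^2\le\langle\kappa(Y)-\kappa(G),\lambda Z\rangle\le24\lambda\sum|g_i|.$$

Now $\psi-\lambda Z=G-\kappa(Y)$ and $|G-\kappa(G)|\le|G_2|$. Hence $\mathbb E|Z-\psi/\lambda|^2\le Cp/\lambda$, which proves the first bound. That bound also holds for $\lambda<1$, since $\mathbb E|Z|^2\le p$. The identity $\frac d{d\lambda}\mathcal I(Z;Y)=\lambda\,\mathbb E|Z-\mathbb E[Z|Y]|^2$ of [8] gives the second.

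The derivative of $\kappa$ exists almost everywhere and is a symmetric matrix between $0$ and $\mathrm{Id}$. Put $Q:=\mathrm{Id}-\nabla\kappa(Y)$. Integration by parts in $g_1$ gives

$$\lambda\,\mathbb E\langle(\mathrm{Id}-Q)x_1,x_1\rangle=\mathbb E\,g_1\langle\kappa(Y),x_1\rangle\le12,$$

and this implies the first part of (3.3).

Integration by parts in $G$ gives $\mathbb E\operatorname{tr}Q=\mathbb E\langle\psi,G\rangle$. Since $2G_1\in2D$, we have $\langle\psi,2G_1\rangle\le\langle\psi,Y-\psi\rangle$. Therefore

$$\langle\psi,G\rangle\le\langle\psi,2G_2+\lambda Z\rangle-|\psi|^2\le\tfrac14|2G_2+\lambda Z|^2.$$

Taking expectations completes the proof. ∎

The range of $Q$ nearly contains $x_1$, but $Q$ depends on the whole observation. We next replace it by subspaces attached to single points.

**LEMMA 3.2.** *Let $1\le\lambda\le s$. There are orthogonal projections $P_y$, $y\in T$, with*

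$$\operatorname{rank}P_y\le s^{18},\qquad\int P_y\,d\mu(y)\preceq s^{-34}/m,\tag{3.4}$$

*and a joint law of $x\sim\mu$, a sample $(y_1,\ldots,y_m)\sim\mu^m$ and a set $\mathcal A\subset\{1,\ldots,m\}$, with the following properties.*

(i) *$\mathcal I(x;y_1,\ldots,y_m)\le C\lambda$.*

(ii) *$\#\mathcal A\le2s^2$, and $\|P_{y_j}P_{y_l}\|\le s^{-6}$ for distinct $j,l\in\mathcal A$.*

(iii) *The projection $\Pi$ onto the sum of the ranges of $P_{y_j}$, $j\in\mathcal A$, satisfies $\mathbb E|x-\Pi x|^2\le C/\lambda$ and $\mathbb E\Pi\preceq s^{-30}/m$.*

Under (ii), the block Gram matrix of these ranges is within $2s^{-4}$ of the identity. In particular,

$$\Big\|\sum_{j\in\mathcal A}P_{y_j}-\Pi\Big\|\le2s^{-4}.\tag{3.5}$$

*Proof.* *Step 1: the projections.* Apply Lemma 3.1 in the normal case with $p:=ms^4$. Put $q_y:=\mathbb E[Q|x_1=y]-\mathbb EQ$, and $q_y:=0$ off the support of $\mu$. By Bessel's inequality,

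$$p\,\mathbb E\|q_x\|_{HS}^2\le\mathbb E\|Q\|_{HS}^2\le\mathbb E\operatorname{tr}Q\le Cms^6.$$

The eigenvectors of $\mathbb EQ$ and of $p\,\mathbb Eq_x^2$ with eigenvalues above $s^{-42}$ span a space of dimension at most $Cms^{48}$. By (3.1), the component of $x$ in this space has mean square at most $Cs^{-2}$. We may therefore compress $Q$ to the orthogonal complement and keep (3.3). After this,

$$\mathbb EQ\preceq s^{-42},\qquad p\,\mathbb Eq_x^2\preceq s^{-42}.\tag{3.6}$$

Let $P_y$ be the spectral projection of $q_y$ for the eigenvalues of modulus above $s^{-6}$. Then $P_y\preceq s^{12}q_y^2$. This gives the second part of (3.4), and $\mathbb E\operatorname{rank}P_x\le Cs^{14}$.

We claim that $d_y:=(\mathrm{Id}-P_y)q_y$ is small in Hilbert–Schmidt norm. Put

$$\alpha:=p\,\mathbb E\|d_x\|_{HS}^2,\qquad\Delta:=\sum_{i\le p}(d_{x_i}-\mathbb Ed_x).$$

The summands are independent and centered, and have norm at most $2s^{-6}$. Expanding the fourth power and using (3.6), we get

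$$\mathbb E\operatorname{tr}\Delta^4\le4s^{-12}\alpha+3\|p\,\mathbb Ed_x^2\|_{HS}^2\le7s^{-12}\alpha.$$

On the other hand, by Hölder's inequality,

$$\alpha=\mathbb E\operatorname{tr}(\Delta Q)\le(\mathbb E\operatorname{tr}\Delta^4)^{1/4}(\mathbb E\operatorname{tr}Q)^{3/4}.$$

Hence $\alpha\le Cs^{-4}\,\mathbb E\operatorname{tr}Q$. Also $\mathbb Ed_x=-\mathbb E[P_xq_x]$ lies between $\pm s^6\mathbb Eq_x^2$. Thus

$$\mathbb E\|d_x\|_{HS}^2\le Cs^{-2},\qquad m\|\mathbb Ed_x\|_{HS}^2\le Cs^{-2}.\tag{3.7}$$

*Step 2: the sample.* Let $Y^*$ be a second observation with the same $x_1,\ldots,x_m$ and with all other variables drawn afresh. Put $Q^*:=Q(Y^*)$. Let $(y_j)_{j\le m}$ be a posterior copy of $(x_i)_{i\le m}$ given $(Y,Y^*)$, and take $x:=x_1$.

Applying (3.2) to $s^4$ blocks of length $m$ gives $\mathcal I(x_1,\ldots,x_m;Y)\le Cm\lambda$. The pair $(Y,Y^*)$ carries at most twice as much information. A second use of (3.2) proves (i).

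Let $P$ project onto the sum of the ranges of all $P_{y_j}$. Given $(y_j)$, the matrices $Q$ and $Q^*$ are independent with a common mean $\bar Q$. Hoeffding's decomposition gives

$$\bar Q=\mathbb EQ+\sum_{j\le m}q_{y_j}+H,\qquad\mathbb E\|H\|_{HS}^2\le(m/p)^2\,\mathbb E\|Q\|_{HS}^2\le Cms^{-2}.$$

Indeed, conditioning on $m$ of the $p$ symmetric variables retains at most the fraction $(m/p)^l$ of the squared norm of degree $l$. Since $(\mathrm{Id}-P)q_{y_j}=(\mathrm{Id}-P)d_{y_j}$, we obtain from (3.6) and (3.7) that

$$\mathbb E\|Q(\mathrm{Id}-P)Q^*\|_{HS}^2\le\mathbb E\|(\mathrm{Id}-P)\bar Q\|_{HS}^2\le Cms^{-2}.$$

By (3.1), the matrix $M:=\sum_{i\le m}x_ix_i^T$ satisfies $\mathbb E\|M\|_{HS}^2\le2m$. For each $i$,

$$|x_i-Px_i|^2\le2\langle Qx_i,(\mathrm{Id}-P)Q^*x_i\rangle+2|x_i-Qx_i|^2+2|x_i-Q^*x_i|^2.$$

The inner products add up to $\operatorname{tr}(MQ(\mathrm{Id}-P)Q^*)$. The Schwarz inequality and (3.3) yield $\mathbb E\sum_i|x_i-Px_i|^2\le Cm/\lambda$.

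The nonzero eigenvalues of $\sum_jP_{y_j}$ are eigenvalues of the block Gram matrix. Hence

$$\mathbb E\Big\|P-\sum_jP_{y_j}\Big\|_{HS}^2\le\sum_{j\ne l}\mathbb E\operatorname{tr}(P_{y_j}P_{y_l})\le Cms^{-20}.$$

Pairing with $M$ once more, we find

$$\mathbb E\sum_{i\le m}\Big(|x_i-Px_i|^2+\Big||Px_i|^2-\sum_j|P_{y_j}x_i|^2\Big|\Big)\le Cm/\lambda.\tag{3.8}$$

Here we used $\|\sum\pm x_ix_i^T\|_{HS}\le\|M\|_{HS}$.

*Step 3: the set $\mathcal A$.* A sum of independent variables in $[0,1]$ exceeds twice its mean by more than $2s$ with probability at most $e^{-2s}$. So, outside an event of probability $2e^{-s}$, we have for all $\theta\in T$

$$\sum_{i\le m}|P_\theta x_i|^2\le2s+2s^{-50}\operatorname{rank}P_\theta,\qquad\sum_j\min(|P_{y_j}\theta|^2,s^{-2})\le3/s.\tag{3.9}$$

Call $j$ *bad* if $\operatorname{rank}P_{y_j}>s^{18}$, or if $\|P_{y_j}P_{y_l}\|>s^{-6}$ for some $l\ne j$. By Markov's inequality this has probability at most $Cs^{-4}$. When (3.9) holds, let $\mathcal A_i$ consist of the indices $j$ that are not bad and satisfy $|P_{y_j}x_i|\ge1/s$. Otherwise let $\mathcal A_i$ be empty. Take $\mathcal A:=\mathcal A_1$.

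If $\mathcal A_i$ contained $2s^2$ indices, then (3.5) for these indices would contradict $|x_i|\le1$. This proves (ii).

On the event (3.9), the terms $|P_{y_j}x_i|^2$ with $j\notin\mathcal A_i$ have total expectation at most $Cm/s$. By (3.8) and symmetry in $i$,

$$\mathbb E\Big(|x|^2-\sum_{j\in\mathcal A}|P_{y_j}x|^2\Big)\le C/\lambda.$$

By (ii), the expression in parentheses differs from $|x-\sum_{\mathcal A}P_{y_j}x|^2$ by at most $4s^{-2}$. This proves the first part of (iii).

By (3.9), each $j$ belongs to at most $3s^3$ of the sets $\mathcal A_i$. Symmetry and (3.5) therefore give $\mathbb E\Pi\preceq6s^3\,\mathbb EP_x\preceq s^{-30}/m$. Finally, replace by $0$ each $P_y$ of rank above $s^{18}$. ∎

To recover $x$ inside the range of $\Pi$ we need a Bessel type inequality.

**LEMMA 3.3.** *Let $\Pi_1,\ldots,\Pi_m$ be independent orthogonal projections of rank at most $D\ge1$. Suppose that $\mathbb E\Pi_i\preceq\beta$ and $m\beta D\le1$. Then every random vector $e$, however it depends on the $\Pi_i$, satisfies*

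$$\mathbb E\sum_i\min(1,|\Pi_ie|^2)\le\mathbb E|e|^2+Cm\sqrt{m\beta D}.$$

*Proof.* Let $\Xi:=\mathbb E\sup\sum_{i\ne j}\langle v_i,v_j\rangle$, where each $v_i$ runs over the unit ball of the range of $\Pi_i$. Expand $|e-\sum v_i|^2\ge0$ with $v_i=\Pi_ie/\max(1,|\Pi_ie|)$. This bounds the left side by $\mathbb E|e|^2+\Xi$.

The sum over $i\ne j$ is four times the average, over all index sets $S$, of the sum over $i\in S$ and $j\notin S$. Fix $S$, condition on $(\Pi_i)_{i\in S}$, and write $v:=\sum_{i\in S}v_i$. Let $\xi_j$ be independent vectors of random signs. The vector contraction inequality [13] allows us to replace the Rademacher average of $1$-Lipschitz functions of $\Pi_jv$ by $\sqrt2$ times that of their coordinates. Together with symmetrization it gives

$$\mathbb E\sup_v\sum_{j\notin S}|\Pi_jv|\le m\sqrt\beta\,\sup|v|+2\sqrt2\,\mathbb E\sup_v\Big\langle v,\sum_{j\notin S}\Pi_j\xi_j\Big\rangle.$$

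The last expectation equals $\sum_{i\in S}\mathbb E|\Pi_i\sum_j\Pi_j\xi_j|\le m\sqrt{m\beta D}$. Since $\mathbb E\sup|v|^2\le m+\Xi$, we get

$$\Xi\le4m\sqrt{\beta(m+\Xi)}+12m\sqrt{m\beta D}.$$

Hence $\Xi\le Cm\sqrt{m\beta D}$. ∎

**LEMMA 3.4.** *In the setting of Lemma 3.2 there is a second sample $(y_1',\ldots,y_m')\sim\mu^m$, independent of the first given $x$, with $\mathcal I(x;y'_1,\ldots,y'_m)\le C\lambda$ and with the following property. Put*

$$\omega_j:=\sum_{l:\,|P_{y_j}y_l'|>s^{-6}}P_{y_j}y'_l,\qquad\hat x:=\sum_{j\in\mathcal A}\omega_j.$$

*After replacing $\mathcal A$ by $\emptyset$ on a suitable event, we have $\mathbb E|x-\hat x|^2\le C/\lambda$ and $|\omega_j|\le3$ for $j\in\mathcal A$.*

*Proof.* Apply Lemma 3.1 with $p=m$ and $g_i=1$. Let $(y_l')$ be a posterior copy of $(x_i)$ given $Y$, and take $x:=x_1$. The information bound follows from (3.2). The sum $Z':=\sum y'_l$ satisfies $\mathbb E|Z-Z'|^2\le Cm/\lambda$.

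Attach to each $x_i$, independently, the objects of Lemma 3.2, drawn from their conditional law given $x=x_i$. Call the resulting projections $\Pi_i$, and put $\Pi:=\Pi_1$. Lemma 3.3 applies with $D=2s^{20}$ and $\beta=s^{-30}/m$. By symmetry,

$$\mathbb E\min(1,|\Pi(Z-Z')|^2)\le C/\lambda.$$

By independence, $\mathbb E|\Pi(Z-x)|^2\le s^{-30}$. Using (iii) and (3.5), we get

$$\mathbb E\min\Big(1,\Big|x-\sum_{j\in\mathcal A}P_{y_j}Z'\Big|^2\Big)\le C/\lambda.$$

For $\theta\in T$ let $\xi_\theta$ be the sum of those $P_\theta y_l'$ whose norm is at most $s^{-6}$. It is a sum of independent symmetric vectors, with total variance at most $s^{-32}$ by (3.1) and (3.4). Bernstein's inequality in Hilbert space [16] and $\#T\le e^s$ give $\mathbb E\max_\theta|\xi_\theta|^2\le Cs^{-10}$. Since $P_{y_j}Z'=\omega_j+\xi_{y_j}$ and $\#\mathcal A\le2s^2$, it follows that $\mathbb E\min(1,|x-\hat x|^2)\le C/\lambda$.

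Replace $\mathcal A$ by $\emptyset$ when $|x-\hat x|>1$. Then the error bound holds and $|\hat x|\le2$. The bound on $|\omega_j|$ follows from (ii). ∎

We are now ready to prove the proposition.

*Proof of Proposition 1.* Let $\lambda$ run over $1,2,4,\ldots,\Lambda$, where $s/2<\Lambda\le s$. Given $(z,x)$, draw the objects of Lemma 3.4 independently for these values, each from its conditional law given $x$. Denote the estimates by $\hat x_\lambda$, and put $\hat x_{1/2}:=0$.

The vector $\mathbb E[x-\hat x_\Lambda\,|\,z,x]$ depends only on $x$, so it takes at most $e^s$ values. Its mean square is at most $C/s$. By (2.1), $\mathbb E\langle z,x-\hat x_\Lambda\rangle\le C$. It remains to prove that

$$\mathbb E\langle z,d\rangle\le C\qquad\text{for }d:=\hat x_\lambda-\hat x_{\lambda/2}.\tag{3.10}$$

The vector $d$ involves at most four samples. Take their at most $4m$ entries as the vertices of a graph. A vertex from an unprimed sample carries its projection, and a vertex from a primed sample carries its vector. Join two projections $P,P'$ if $\|PP'\|>s^{-6}$. Join a projection $P$ and a vector $y'$ if $|Py'|>s^{-6}$.

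Group the terms of $d$ by connected components, so that $d=\sum_{\mathcal C}d_{\mathcal C}$. There are at most $4s^2$ terms, each of norm at most $3$. Terms in different components have inner product at most $9s^{-6}$ in modulus. Therefore

$$\mathbb E\sum_{\mathcal C}|d_{\mathcal C}|^2\le\mathbb E|d|^2+Cs^{-2}\le C/\lambda.\tag{3.11}$$

For a set $S$ of vertices, compute the terms $\pm\omega_j$ with $j\in S$ using only the vertices of $S$. Their partial sums define at most $2^{\#S}$ unit vectors $u$. Let $\zeta_S$ be the maximum of $\langle z,u\rangle^2$ over these, or $0$ if there are none. Each $d_{\mathcal C}$ is one of the partial sums for $S=\mathcal C$, so

$$\langle z,d\rangle\le\Big(\sum_{\mathcal C}|d_{\mathcal C}|^2\Big)^{1/2}\Big(\sum_{\mathcal C}\zeta_{\mathcal C}\Big)^{1/2}.\tag{3.12}$$

Let $\mathbb E_0$ denote expectation when $z$ is fixed and the entries are independent with law $\mu$. The true conditional law of the entries has mean relative entropy at most $C\lambda$ with respect to this product law. The variational formula for relative entropy gives

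$$\mathbb E\sum_{\mathcal C}\zeta_{\mathcal C}\le C\lambda+\mathbb E\ln\mathbb E_0\prod_{\mathcal C}e^{\zeta_{\mathcal C}}.$$

Put $W_S:=e^{\zeta_S}-1$ if $S$ is connected, and $W_S:=0$ otherwise. The last product is at most the sum of $\prod W_S$ over all families of disjoint sets $S$. Under $\mathbb E_0$ the factors in each family are independent. Hence

$$\ln\mathbb E_0\prod_{\mathcal C}e^{\zeta_{\mathcal C}}\le\sum_S\mathbb E_0W_S.$$

Fix the value at one vertex. By (3.1), (3.4) and Markov's inequality, an independent vertex is joined to it with probability at most $s^{-4}/m$. Counting spanning trees, we see that a set of $l$ vertices is connected with probability at most $l^{l-2}(s^{-4}/m)^{l-1}$. Now average over $z$, which is $ms^{50}$-subgaussian:

$$\mathbb E\sum_S\mathbb E_0W_S\le\sum_{l\ge1}\frac{(4m)^l}{l!}\,l^{l-2}\Big(\frac{s^{-4}}m\Big)^{l-1}\frac{2^l}{ms^{50}}\le1.$$

Thus $\mathbb E\sum\zeta_{\mathcal C}\le C\lambda$. Together with (3.11) and (3.12) this proves (3.10). ∎

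## 4. LOWER BOUNDS FOR THE COVERING NUMBER

To apply Proposition 1 we use two known results on a symmetric convex body $V\subset\mathbb R^j$. The first is the duality of metric entropy [1]:

$$\ln\mathcal N(V,C\eta B)\le C\ln\mathcal N(B,\eta V^\circ).\tag{4.1}$$

Here $\mathcal N(V,W)$ is the least number of translates of $W$ that cover $V$.

The second is due to Figiel, Tomczak-Jaegermann and Pisier; see [17, Chapters 2 and 3]. If $\eta B\subset V\subset\Delta\eta B$, there is a positive definite matrix $S$ with

$$w(SV)\;\mathbb E\|S^{-1}G\|_V\le Cj\ln(e\Delta).\tag{4.2}$$

Both constants are absolute.

**LEMMA 4.1.** *If $e_N\le\varphi(N)$ for all $N$, then $\tau_N\le C\varphi(N)(\ln\ln N)^2$.*

*Proof.* Take $T_N$ and $s$ as in (2.2), and put $m:=\lfloor(2N)^*/s^{50}\rfloor$. By (4.1), for every $j\ge m$ the set $V:=\operatorname{conv}T_N$ is covered by $e^j$ Euclidean balls of radius $C\varphi(j)$.

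Choose $N$ points of $T_N$ successively, each farthest from the span of the earlier ones. Let $F_0$ be their span, and let $\varrho$ be the largest distance from $T_N$ to $F_0$. If $\varrho>0$, their absolutely convex hull has volume at least $(2\varrho)^N/N!$. Comparing this with the cover for $j=N$ gives $\varrho\le C\sqrt N\varphi(N)$.

The set $V$ is covered by $e^m$ translates of $V_0:=2V\cap C\varphi(m)B$. We reduce the width of $V_0$ by Milman's iteration. Let $L$ be a subspace of $\operatorname{span}T_N$ of dimension $j>N$, with projection $P_L$. The body

$$W:=P_LV_0+\varphi(j)(B\cap L)$$

satisfies the hypothesis of (4.2) with $\Delta=C(j/m)^{r_1}$. It is covered by $e^j$ balls of radius $C\varphi(j)$.

Normalize $S$ by $\mathbb E\|S^{-1}G\|_W=\sqrt j/\varphi(j)$. With probability at least $1/2$, the vector $S^{-1}G$ then lies in a fixed union of $e^j$ balls of radius $C\sqrt j$. If half of the eigenvalues of $S$ were below $c$, each of these balls would have probability at most $(C'c)^{j/2}$. This is impossible for a small constant $c$. So $S\succeq c$ on an invariant subspace $L'$ of dimension at least $j/2$, and

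$$w(P_{L'}V_0)\le c^{-1}w(SW)\le C\sqrt j\,\varphi(j)\ln(ej/m).$$

Start with $L=\operatorname{span}T_N$, and replace $L$ by $L\ominus L'$ until $\dim L\le N$. The dimensions decrease geometrically, and $r_0>1/2$. Hence the widths add up to at most

$$t:=C\sqrt N\,\varphi(N)\ln s.$$

Put $F:=F_0+L$. The projection of $T_N/t$ onto $F^\perp$ satisfies the hypotheses of Proposition 1. Every $(2N)^*$-subgaussian $z\in F^\perp$ therefore has $\mathbb E\max_{\theta\in T_N}\langle z,\theta\rangle\le Ct\ln s$. For $f=z$, the supremum in (2.2) has bounded mean, because $\sum e^{-\ell_i}\le1$. Thus $\tau_{2N}\le C\varphi(N)\ln^2s$. ∎

*Proof of Theorem 1.* Part (a) is Lemma 2.1. Part (b) follows from Lemmas 4.1 and 2.2. ∎

## 5. CONVOLUTION TYPE KERNELS

Let $K(x,y)=k(x-y)$ be as in Theorem 2. Zhou [21] pointed out that a periodized kernel has a different Hilbert space. At regular rates, however, the following periodic kernel has the same covering numbers as $K$.

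**LEMMA 5.1.** *The kernel $\widetilde K(x,y):=\sum a_je^{ij\cdot(x-y)}$ on $\mathbb T^n$ is Hölder continuous. Moreover, $e_N(\widetilde K)=O(\varphi(N))$ if and only if $e_N(K)=O(\varphi(N))$.*

*Proof.* Suppose that $|\xi-\xi'|_\infty\le1/2$. Expanding $e^{i(\xi-\xi')\cdot x}$ and applying the Schwarz inequality gives

$$\Big|\sum_lc_le^{i\xi\cdot x_l}\Big|^2\le e^{n/4}\sum_\alpha\frac1{\alpha!}\Big|\sum_lc_lx_l^\alpha e^{i\xi'\cdot x_l}\Big|^2.$$

Integrate over each cube against $\rho$, taking either $\xi$ or $\xi'$ to be the center. We find that $Ce^{x\cdot y}\widetilde K-K$ and $Ce^{x\cdot y}K-\widetilde K$ are positive semidefinite. The second fact gives the Hölder continuity.

On $[0,1]^n$, each function in the unit ball of either kernel has the form $C\sum_\alpha x^\alpha f_\alpha/\sqrt{\alpha!}$, with all $f_\alpha$ in the unit ball of the other. Approximate $f_\alpha$ using $\exp(2^{-|\alpha|}N)$ balls of radius $C2^{r_1|\alpha|}\varphi(N)$, and sum over $\alpha$. Finally, $\mathbb T^n$ is a finite union of translates of the cube. ∎

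From now on the kernel is $\widetilde K$. Let $\mathcal M_N$ be the set of pieces $b$ that satisfy the Trudinger type inequality

$$\int_{\mathbb T^n}\Psi\Big(\sum_jb_j\hat u(j)e^{ij\cdot x}\Big)dx\le\frac1{N^*}\qquad\text{for all real $u$ with }\|u\|_2\le1.\tag{5.1}$$

The measure on $\mathbb T^n$ is normalized, and $|E|$ denotes the measure of a set $E$. Put

$$\beta_N:=\frac1{\sqrt N}\,\inf_{\#\Lambda\le N}\ \sup_{b\in\mathcal M_N}\ \sum_{j\notin\Lambda}\sqrt{a_j}\,b_j.$$

**LEMMA 5.2.** *We have $\beta_{2N}\le C\tau_N$, $\tau_{2N}\le C\beta_N$ and $\beta_N\le C\delta_N$.*

*Proof.* Write the functions of $\mathcal H_{\widetilde K}$ as $\sum\sqrt{a_j}c_je^{ij\cdot x}$, with norm $\|c\|_2$.

Let $\dim F\le N$, and let $p_j$ be the diagonal entries of the projection onto $F$ in these coordinates. At most $2N$ of them exceed $1/2$. For $b\in\mathcal M_{2N}$, translate the function with coordinates $b_j$ by a uniformly random $x$, and project it onto $F^\perp$. The result $z$ is $N^*$-subgaussian, and $\mathbb Ez(x)=\sum(1-p_j)\sqrt{a_j}b_j$. This proves the first inequality.

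Given $\Lambda$, let $F$ consist of the functions with frequencies in $\pm\Lambda$. Let $z\in F^\perp$ be $(2N)^*$-subgaussian. Translate each realization and change its sign so that its value at $0$ is $\|z\|_\infty$. Let $c$ be the coordinates of the mean of the result. Then $\mathbb E\|z\|_\infty\le\sum_{j\notin\Lambda}\sqrt{a_j}|c_j|$. By Jensen's inequality and translation invariance, $c$ satisfies (5.1). Phases and truncations can be absorbed into $u$, so every symmetric finite truncation of $(|c_j|)$ lies in $\mathcal M_N$. This proves the second inequality.

For $b\in\mathcal M_N$ and a piece $h$, put $z:=(b_je^{ij\cdot x})_j$ with $x$ uniformly random. Then

$$\sum b_jh_j\le\sup_y\big\langle z,(h_je^{ij\cdot y})_j\big\rangle.$$

Dudley's chaining, with (2.1) at each level, bounds the mean of the right side by $CJ_N(h)$. This proves the third inequality. ∎

The last step has a converse. Its proof adapts the sampling argument of Croot and Sisask [5].

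**LEMMA 5.3.** *Let $\Omega\subset\{j:|j|\le N^{C_0}\}$ be symmetric, and let $b$ be a piece supported in $\Omega$. Suppose that $b_j^2\le1/N^*$ for all $j$, and that $\sum b_jh_j\le J_N(h)$ for every piece $h$ supported in $\Omega$. Then $c(\ln\ln N)^{-3/2}\,b\in\mathcal M_N$, where $c>0$ depends only on $n$ and $C_0$.*

*Proof.* Pieces supported in $\Omega$ satisfy

$$\mathcal N(\mathbb T^n,d_h,\varepsilon\|h\|_2)\le(CN^{C_0}/\varepsilon)^n\quad(\varepsilon\le1),\qquad J_N(h)\le C\|h\|_2\sqrt{\ln N}.\tag{5.2}$$

Taking $h=b$ gives $\|b\|_2^2\le s:=\lceil C\ln N\rceil$.

Fix a real $u$ with $\|u\|_2\le1$ and spectrum in $\Omega$. Put $f:=\sum b_j\hat u(j)e^{ij\cdot x}$ and $E:=\{f\ge t\}$, where $t\ge1$ and $|E|>0$. We shall prove that

$$t\le C\sqrt L\,\ln s,\qquad L:=\max\Big(\ln s,\ \ln\frac1{N^*|E|}\Big).\tag{5.3}$$

Let $g:=\sum b_j^2e^{ij\cdot x}$ and $U:=\{g\ge1/2\}$. Then $g\le s$ and $|U|\le4s/N^*$. Every probability measure $\nu$ on $E$ satisfies

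$$\iint g(y-y')\,d\nu\,d\nu\ge\Big(\int f\,d\nu\Big)^2\ge1.$$

Hence $y-y'\in U$ with probability at least $1/(2s)$.

Call $y\in E$ *good* if $E_y:=E\cap(y+U)$ has measure at least $|E|/(4s)$. Taking $\nu$ uniform on the other points, we see that the good points fill at least half of $E$. For good $y$, let $u_y$ be the average of $u(\cdot+y')$ over $y'\in E_y$.

Fix $l\ge1$ and draw $16sl$ uniform points of $E$. For each good $y$, with probability at least $1/3$, the average of $u(\cdot+y')$ over some $l$ of these points is within $2/\sqrt l$ of $u_y$. A $5/\sqrt l$-separated family of functions $u_y$ thus has at most $3\binom{16sl}l$ members. So the good points split into $(Cs)^l$ classes, on each of which $u_y$ varies by at most $10/\sqrt l$.

The classes of measure below $|E|(4Cs)^{-l}$, taken over all $l$, fill at most a third of $E$. Choose a good $y$ outside them, and put $h_j:=|\hat u_y(j)|$. Then $\|h\|_2\le1$ and

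$$t\le\sum b_jh_j\le J_N(h).$$

Let $\mathcal G$ be the set of tuples $(y_0,\ldots,y_l)$ with the following properties: $y_0$ is in the class of $y$, the points $y_1,\ldots,y_l$ lie in $E_{y_0}$, and $\frac1l\sum_{i\ge1}u(\cdot+y_i)$ is within $2/\sqrt l$ of $u_{y_0}$. Then

$$|\mathcal G|\ge\tfrac12|E|\,(4Cs)^{-l}\,\big(|E|/(4s)\big)^l.$$

The translates of $\mathcal G$ by $(x,\ldots,x)$ and $(x',\ldots,x')$ are disjoint when $d_h(x,x')>24/\sqrt l$. They all lie in the set where $y_i-y_0\in U$ for every $i\ge1$, and this set has measure $|U|^l$. Therefore

$$\mathcal N(\mathbb T^n,d_h,24/\sqrt l)\le N^*e^{CLl}.$$

Use this bound in $J_N(h)$ for $\varepsilon\ge1/s$, and use (5.2) for smaller $\varepsilon$. We obtain (5.3).

The same argument applies to $-f$. Hence, for $t\ge C\ln^{3/2}s$,

$$|\{|f|\ge t\}|\le\frac2{N^*}\exp\Big(-\frac{t^2}{C\ln^2s}\Big).$$

Together with $\|f\|_2^2\le1/N^*$, this proves the lemma. ∎

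*Proof of Theorem 2.* The first assertion follows from Lemmas 5.2, 2.2, 2.1 and 5.1.

Suppose that $e_N\le\varphi(N)$ for all $N$. By Lemmas 5.1, 4.1 and 5.2, $\beta_N\le C\varphi(N)(\ln\ln N)^2$. Choose a corresponding $\Lambda$.

Hölder continuity gives $\sum_{|j|\ge M}a_j\le CM^{-c}$. If $C_0$ is large, the restrictions of $\sqrt a$ to the dyadic shells beyond $N^{C_0}$ are therefore pieces with total $J_N$ at most $N^{-r_1}$.

Put $\Omega:=\{|j|\le N^{C_0}\}\setminus(\pm\Lambda)$. For an even sequence $g$ on $\Omega$, define

$$p(g):=\inf\Big\{\frac{\|h^0\|_1}{\sqrt{N^*}}+\sum_{l\ge1}J_N(h^l):\ g\le\sum_{l\ge0}h^l\Big\},$$

using pieces supported in $\Omega$. This functional is sublinear and monotone. By the Hahn–Banach theorem there is an even $b\ge0$ with $\sum b_jg_j\le p(g)$ for all $g$, and with equality for $g=\sqrt a$. This $b$ satisfies the hypotheses of Lemma 5.3. Hence

$$p(\sqrt a)\le C\sqrt N\,\varphi(N)(\ln\ln N)^{7/2}.$$

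Take a nearly optimal decomposition. At most $N$ entries of $h^0$ exceed $\|h^0\|_1/N$, and we declare their indices exceptional. What remains of $h^0$ has $\ell^2$ norm at most $\|h^0\|_1/\sqrt N$. By (5.2), its $J_N$ is at most $C\|h^0\|_1/\sqrt{N^*}$. Thus $\delta_{3N}\le C\varphi(N)(\ln\ln N)^{7/2}$. ∎

*Proof of Corollary 1.* Upper bounds pass between $e_N$ and the other two sequences by Theorems 1 and 2. For lower bounds we use the monotonicity of the sequences, and the fact that the constants depend on $\varphi$ only through $r_0$ and $r_1$.

Let one of $u_N,u_N'$ be $e_N$, and let the other be $\sigma_N$ or $\delta_N$. Suppose that $u'_N=N^{-r}(\ln N)^{\gamma+o(1)}$, while $u_M\le M^{-r}(\ln M)^{\gamma-\eta}$ for some $\eta>0$ and arbitrarily large $M$. For each $\eta'>0$, the sequence $u$ has a regular majorant $\varphi(N)\asymp N^{-r}(\ln N)^{\gamma+\eta'}$, with fixed exponents $1/2<r_0<r<r_1$.

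Put $\varepsilon:=(\ln M)^{-\eta/2}$ and $M':=M\varepsilon^{-1/r_1}$. Fix $\kappa\in(0,1)$ with $r_0-\kappa r_1>1/2$. By monotonicity,

$$u_N\le C\varphi(N)\min\big\{1,\ \varepsilon\max(N/M',M'/N)^{r_1}\big\}^\kappa.$$

The right side is regular, with exponents independent of $M$. Hence $u'_N\le C\varepsilon^\kappa\varphi(N)(\ln\ln N)^{7/2}$ for $N=\lceil M'\rceil$. This is a contradiction when $\eta'<\kappa\eta/2$. The formula for the covering number follows by inverting $e_N$. ∎

Our last example shows how the two descriptions $\delta_N$ and $\beta_N$ work together. For kernels with eigenvalues of the same order, every exponent between $0$ and $1/2$ occurs.

**EXAMPLE 1.** *Let $r>1/2$, $0\le\gamma\le1/2$ and $s_l:=\lceil l^{2\gamma}\rceil$ for $l\ge1$. Put*

$$\Lambda_l:=\big\{j\in\mathbb Z^2:\ 2^l\le|j_1|<2^{l+1},\ |j_2|\in\{3,3^2,\ldots,3^{s_l}\}\big\},$$

$$k(x):=\sum_l(2^ls_l)^{-2r}\sum_{j\in\Lambda_l}e^{ij\cdot x}.$$

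*On $\mathbb T^2$ this kernel has a uniformly bounded eigenbasis, and $\lambda_N\asymp N^{-2r}$. Its covering numbers satisfy $e_N=N^{-r}(\ln N)^{\gamma+o(1)}$.*

*Proof.* The statements on the eigenfunctions and eigenvalues are clear. Discard as many initial sets $\Lambda_l$ as fit into $N$ indices. In the remaining sets, let each interval of frequencies, together with its negative, support one piece $h$. Then

$$\mathcal N(\mathbb T^2,d_h,\varepsilon\|h\|_2)\le C2^l/\varepsilon^2.$$

Summing over the pieces gives $\delta_N\le CN^{-r}(\ln N)^\gamma\sqrt{\ln\ln N}$.

For the lower bound, take the least $l$ with $\#\Lambda_l\ge2N$, and put $b:=c2^{-l/2}$ on $\Lambda_l$. Let $f$ be the argument of $\Psi$ in (5.1). The function $V(x_1):=\int f^2dx_2$ satisfies $V\le2c^2$ and $\int V\le c^22^{-l}$. For small $c$, Zygmund's inequality for lacunary series gives $\int\Psi(f)\,dx_2\le CV(x_1)$. Hence $b\in\mathcal M_N$ and $\beta_N\ge c'N^{-r}\sqrt{s_l}$. Now apply Lemma 5.2 and Corollary 1. ∎

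In this example the normalized Dirichlet kernel $D$ of $\Lambda_l$ has $\int D^4\asymp1/(Ns_l)$. The second moment condition $\int(\cosh(\tau D)-1)\le C\tau^2/N$ used in [2] therefore fails once $\tau\gg\sqrt{s_l}$. Applied to $\Lambda_l$, it yields only the exponent $\gamma/2$.
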